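# A Short Proof of Polynomial Approximation with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir showed that a continuously differentiable vector field with one of six types of side information can be approximated on a compact set by polynomial vector fields with the same side information. We replace their six constructions by one self-contained argument, which also approximates first derivatives. As in their proof, invariant sets are described by concave inequalities that hold strictly at some point. We show that the theorem is false for arbitrary star-shaped sets, which the wording of their statement allows. Symmetries are assumed to preserve a Euclidean norm, which covers those handled by their proof.

## 1. Preliminary: From Vector Fields to Trajectories

Throughout, $\Omega\subset\mathbb R^n$ is compact, $T>0$ is a time horizon, and $D$ is a closed ball containing every point within distance $1$ of $\Omega$. All vector fields are continuously differentiable maps $\mathbb R^n\to\mathbb R^n$. We measure their size by

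$$\|g\|_\Omega:=\max_{x\in\Omega}\|g(x)\|,\qquad \|g\|_{C^1}:=\|g\|_D+\sum_{j=1}^n\|\partial_j g\|_D .$$

The following form of Gronwall's estimate shows that nearby vector fields have nearby trajectories. It needs neither a Lipschitz bound nor an invariance assumption on the approximating field.

**Proposition 1** *Let $f$ and $p$ be vector fields, let $L\ge1$ be a Lipschitz constant of $f$ on $D$, and suppose that $\eta:=\|f-p\|_D<e^{-LT}$. Let $x(t)$ be a trajectory of $f$ that lies in $\Omega$ for $t\in[0,\tau]$, where $\tau\le T$. Then the trajectory $y(t)$ of $p$ with $y(0)=x(0)$ exists on $[0,\tau]$, and on this interval*

$$\max\{\|x(t)-y(t)\|,\ \|\dot x(t)-\dot y(t)\|\}\le \eta e^{LT}.$$

**Proof** Put $w(t):=\eta+L\int_0^t\|\dot x-\dot y\|\,\mathrm ds$, so that $\|x-y\|\le w$. While $y$ remains in $D$,

$$\|\dot x-\dot y\|\le\|f(x)-f(y)\|+\|f(y)-p(y)\|\le L\|x-y\|+\eta\le w .$$

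Hence $\dot w\le Lw$, and $w(t)\le\eta e^{Lt}<1$. So $y$ cannot reach the boundary of $D$ by time $\tau$, and the bounds hold on all of $[0,\tau]$. ■

## 2. Statement and Proof of the Theorem

We consider the following constraints on a vector field $g$. The points $a_i$ and the sets $K_i,K_{ij},K$ lie in $\Omega$, and the signs $s_i,s_{ij}\in\{-1,1\}$ are given.

(i) *Equilibria, or more generally interpolation:* $g(a_i)=\alpha_i$ for $i=1,\dots,m$.

(ii) *Symmetry:* $g(Ax)=Bg(x)$ for all $x\in\mathbb R^n$ and all matrix pairs $(A,B)$ in a given family. The matrices $A$ preserve a common Euclidean norm $|x|=(x^TQx)^{1/2}$, with $Q$ positive definite.

(iii) *Nonnegativity:* $s_i\,g_i\ge0$ on $K_i$ for every $i$.

(iv) *Directional monotonicity:* $s_{ij}\,\partial_jg_i\ge0$ on $K_{ij}$ for every $i,j$.

(v) *Invariance of $K=\{h_1\ge0,\dots,h_r\ge0\}$:*

$$\langle g,\nabla h_i\rangle\ge0\quad\text{on } K\cap\{h_i=0\},\qquad i=1,\dots,r. \tag{1}$$

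The functions $h_i$ are concave and continuously differentiable, and all of them are positive at some point $x^*$.

(vi) *Gradient or Hamiltonian structure:* $g=M\nabla V$ for some $V:\mathbb R^n\to\mathbb R$. The given matrix $M$ is $-I$ or the standard symplectic matrix.

Passing to closures does not change (iii) or (iv), so we take $K_i$ and $K_{ij}$ to be compact.

**Theorem 1** *Let $f$ be a vector field that satisfies any one of (i)–(vi), and let $\varepsilon>0$. Then some polynomial vector field $p$ satisfies the same constraint and*

$$\|f-p\|_\Omega\le\|f-p\|_{C^1}\le\varepsilon .$$

This is Theorem 1 of Ahmadi and El Khadir (2020a,b), with the uniform norm strengthened to the $C^1$ norm. Closeness of trajectories follows from Proposition 1, since $L$ does not depend on $p$.

Two hypotheses are taken from their proof rather than their statement. Their statement of (v) speaks of star-shaped sets, and their Section 2.5 specifies the concave description used here. Their argument for (ii) requires $A^2=B^2=I$. Our (ii) includes this case, and any family whose matrices $A$ lie in a finite group $G$: take $|x|^2=\sum_{A\in G}\|Ax\|^2$. Section 3 shows that neither hypothesis can be dropped.

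**Earlier work.** The proof of Ahmadi and El Khadir (2020b) quotes the Weierstrass theorem and then builds $p$ separately for each constraint. It uses an interpolation lemma of Comon et al. (2008) with a pseudoinverse bound, a symmetrization, three perturbation arguments, and an approximation of the potential. Here, a standard proof of the Weierstrass theorem already preserves (ii) and (vi), and one further step enforces the other four constraints together. No approximation or interpolation theorem is quoted.

The individual tools are classical. The kernel in Lemma 1 goes back to Landau (1908); see Pinkus (2005) for the history of such proofs. The finite-dimensional correction in Proposition 2 is the idea behind the theorems of Yamabe (1950) and Deutsch (1966), which Mulansky and Neamtu (1998) develop for convex constraints. Making inequalities strict before approximating is also done by Ahmadi and El Khadir, and the affine fields in Section 2.3 are essentially their perturbation directions. Related results for shape-constrained scalar functions appear in Curmei and Hall (2020).

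### 2.1. An approximation that inherits (ii) or (vi)

**Lemma 1** *For every vector field $g$, there are polynomial vector fields $g_k$ with $\|g-g_k\|_{C^1}\to0$. If $g$ satisfies a given constraint of type (ii) or (vi), the $g_k$ can be chosen to satisfy it too.*

**Proof** Let $|\cdot|$ be the invariant norm in case (ii), and the standard norm otherwise. Scale it so that $|x|\le1/4$ on $D$. Let $\chi$ be a smooth function of $|x|$ that equals $1$ for $|x|\le1/3$ and $0$ for $|x|\ge1/2$.

Put $u:=M\nabla(\chi V)$ in case (vi), where $V$ is $C^2$ because $\nabla V=M^{-1}g$. Otherwise put $u:=\chi g$. Then $u$ is $C^1$, equals $g$ near $D$, vanishes for $|x|\ge1/2$, and satisfies the given constraint.

Let $\kappa_k(z):=c_k(1-|z|^2)^k$, with $c_k$ chosen so that $\int_{|z|\le1}\kappa_k=1$, and define

$$g_k(x):=(\kappa_k*u)(x)=\int_{\mathbb R^n}\kappa_k(x-y)\,u(y)\,\mathrm dy=\int_{\mathbb R^n}\kappa_k(z)\,u(x-z)\,\mathrm dz .$$

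The first integral shows that $g_k$ is a polynomial. The second shows that convolution with $\kappa_k$ commutes with differentiation, so $g_k=M\nabla(\kappa_k*(\chi V))$ in case (vi). In case (ii), the substitution $z\mapsto Az$ preserves $\kappa_k$ and volume, so $g_k(Ax)=Bg_k(x)$.

For convergence, let $v$ be $u$ or one of the $\partial_ju$, and let $x\in D$. Since $v(x-z)=0$ for $|z|>1$, the value $(\kappa_k*v)(x)$ is the average of $v(x-z)$ against the probability density $\kappa_k$ on $\{|z|\le1\}$. For $0<\rho<1$, comparison with the mass of the ball $\{|z|\le\rho/2\}$ gives

$$\int_{\rho\le|z|\le1}\kappa_k\le\Big(\frac2\rho\Big)^n\Big(\frac{1-\rho^2}{1-\rho^2/4}\Big)^k\longrightarrow0 .$$

As $v$ is bounded and uniformly continuous, $\kappa_k*v\to v$ uniformly on $D$. ■

### 2.2. If the constraints can be satisfied strictly

We say that a vector field satisfies a list of constraints *strictly* if it satisfies them with $>$ in place of $\ge$ in (iii), (iv) and (1). The argument is no longer for a list than for a single constraint.

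**Proposition 2** *Let $f$ satisfy a finite list of constraints of types (i)–(vi), at most one of which is of type (ii) or (vi). Suppose that some vector field $q$ satisfies the list strictly. Then for every $\varepsilon>0$, some polynomial vector field $p$ satisfies the list strictly and $\|f-p\|_{C^1}\le\varepsilon$.*

**Proof** For small $t>0$, the field $g:=(1-t)f+tq$ satisfies the list strictly, and $\|f-g\|_{C^1}<\varepsilon$.

Let $E$ be the vector space of polynomial fields that satisfy the constraint of type (ii) or (vi), or of all polynomial fields if there is no such constraint. Lemma 1 gives $g_k\in E$ with $g_k\to g$ in $C^1$.

Let $e(u):=(u(a_1),\dots,u(a_m))$ record the values of a field $u$ at all the interpolation points, with $e=0$ if there are none. The subspace $e(E)\subseteq\mathbb R^{nm}$ is closed, so it contains $e(g)=\lim_k e(g_k)$. Choose a linear right inverse $R:e(E)\to E$ of $e$, and put

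$$p_k:=g_k+R\big(e(g)-e(g_k)\big).$$

Then $p_k\in E$ and $e(p_k)=e(g)$, so $p_k$ satisfies all the equality constraints. Since $R$ is linear on a finite-dimensional space, it is continuous, and $p_k\to g$ in $C^1$.

The left-hand sides of the inequalities for $p_k$ therefore converge uniformly to those for $g$, which are continuous and positive on compact sets. Take $p=p_k$ with $k$ large. ■

### 2.3. If $f$ satisfies a single constraint

**Proof of Theorem 1** By Proposition 2, it suffices to exhibit $q$. Constraints (i), (ii) and (vi) contain no inequalities, so $q=f$ will do. For (iii), (iv) and (v), take respectively

$$q_i(x)=s_i,\qquad q_i(x)=\sum_{j=1}^ns_{ij}x_j,\qquad q(x)=x^*-x .$$

In the first two cases, every left-hand side equals $1$. In the third, if $h_i(x)=0$, concavity gives $\langle x^*-x,\nabla h_i(x)\rangle\ge h_i(x^*)>0$. ■

**Remark 1** Theorem 1 also holds if (v) is read as a statement about trajectories. If $f$ leaves $K$ invariant, differentiating $h_i$ along trajectories gives (1). The polynomial $p$ constructed above satisfies (1) strictly. So at any point of $K$, each $h_i$ is positive or has positive derivative along $p$, and the trajectory stays in $K$ for a short time. Since $K$ is compact, it stays there forever.

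**Remark 2** Concavity was used only in the last line of the proof. The theorem therefore extends to any $K\subseteq\Omega$ described by $C^1$ functions for which some $x^*$ satisfies $\langle x^*-x,\nabla h_i(x)\rangle>0$ on $K\cap\{h_i=0\}$ for all $i$. This is a strict form of star-shapedness, and it allows nonconvex sets.

**Remark 3** The journal version (Ahmadi and El Khadir, 2023) broadens the definitions, allowing for instance both signs in (iii) and (iv), and several invariant sets. Proposition 2 applies to such lists whenever they can be satisfied strictly. We claim nothing further about that version.

## 3. The Hypotheses in (ii) and (v) Cannot Be Dropped

This section is not needed for the proof of Theorem 1.

### 3.1. If the symmetry preserves no Euclidean norm

The field $f(x)=|x|^{3/2}$ on $\mathbb R$ satisfies $f(4x)=8f(x)$. Since $8$ is not an integer power of $4$, the only polynomial with this symmetry is $0$. Thus $f$ cannot be approximated on $[-1,1]$ by polynomials with the same symmetry.

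### 3.2. If the invariant set is only star-shaped

**Proposition 3** *There is a compact, full-dimensional, star-shaped basic semialgebraic set $K\subset\mathbb R^3$, invariant under a vector field $f$, such that $\|f-p\|_K\ge1$ for every polynomial vector field $p$ that satisfies (1). In particular, this bound holds for every polynomial vector field that leaves $K$ invariant.*

**Proof** Let

$$K:=\{(x,y,z):\ 0\le x\le z\le1,\ \ 0\le y\le2z,\ \ x^5\le y^2z^3\le4x^5\},$$

$$f(x,y,z):=(z-x)\,\big(|z|^{3/2},\ 3|x|^{3/2},\ 0\big).$$

The set $K$ is compact. It is star-shaped about the origin, because all the inequalities except $z\le1$ are homogeneous. It is full-dimensional, because they all hold strictly at $(1/8,\,3/128,\,1/2)$.

We first check that $K$ is invariant under the $C^1$ field $f$. The only point of $K$ with $z=0$ is the origin, which is an equilibrium. For $0<z\le1$, the slice of $K$ at height $z$ is given by $0\le x\le z$ and $x^{5/2}\le yz^{3/2}\le2x^{5/2}$. Along a trajectory starting in this slice, $z$ is constant, $x$ stays in $[0,z]$, and

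$$\frac{\mathrm d}{\mathrm dt}\big(yz^{3/2}-c\,x^{5/2}\big)=\Big(3-\frac{5c}2\Big)(z-x)(xz)^{3/2}.$$

This is nonnegative for $c=1$ and nonpositive for $c=2$, so the trajectory stays in $K$.

Now let $p$ be a polynomial field that satisfies (1), and let $0<x<1$. Applying (1) to $y^2z^3-x^5$ and to $4x^5-y^2z^3$ gives

$$p_2\ge\tfrac52x^{3/2}p_1-\tfrac32x^{5/2}p_3\quad\text{at }(x,\,x^{5/2},\,1),$$

$$p_2\le5x^{3/2}p_1-3x^{5/2}p_3\quad\text{at }(x,\,2x^{5/2},\,1).$$

Put $b:=p_1(0,0,1)$. At both points, $p_1=b+O(x)$ and $p_2=p_2(x,0,1)+O(x^{5/2})$ as $x\downarrow0$. Hence

$$\tfrac52\,b+O(x)\le x^{-3/2}\,p_2(x,0,1)\le5b+O(x).$$

The middle term is bounded, so the polynomial $p_2(x,0,1)$ is divisible by $x^2$, and the middle term tends to $0$. This forces $b=0$. Since $(0,0,1)\in K$ and $f(0,0,1)=(1,0,0)$, we get $\|f-p\|_K\ge1$. ■
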